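\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\D{{\mathcal{D}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Redundant equality constraints]{On the multiplier rule with redundant equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Karush-Kuhn-Tucker rule for problems whose $q$ equality constraints have rank $r<q$ at the solution. For continuously differentiable constraints, the rule holds as soon as the redundancy is expressed by $q-r$ independent Jacobian identities of order $r+1$. We determine which of these systems of identities remain sufficient when the constraints are only differentiable: all of them when $r=1$, and only those obtained by bordering a single basis when $r\geq2$. In particular, from rank two on, redundant equations cannot be eliminated one after another.
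\end{abstract}
\maketitle
M.S.C. 2020: 90C30, 90C46, 26B10.

\section{Introduction}
This paper is about necessary conditions of optimality when the equality constraints are redundant and are not continuously differentiable. Given real functions $\phi$, $g_1,\dots,g_p$, $h_1,\dots,h_q$ on an open set $\Omega\subset\R^n$, the problem is
\[
({\mathcal M})
\left\{
\begin{array}{rl}
\text{Maximize} & \phi(x),\quad x\in\Omega\\
\text{subject to} & g_i(x)\geq0\quad(1\leq i\leq p)\\
& h_j(x)=0\quad(1\leq j\leq q).
\end{array}
\right.
\]

Halkin \cite{Ha} proved a multiplier rule for continuous functions which are differentiable at the solution $\hat x$. Blot \cite{Bl} removed the continuity near $\hat x$ of $\phi$ and of the $g_i$, and Yilmaz \cite{Yi} extended this to normed spaces. The continuity of the $h_j$ cannot be removed \cite{Fe}. To obtain the Karush-Kuhn-Tucker form, \cite{Bl} and \cite{Yi} assume that the $Dh_j(\hat x)$ are linearly independent. With $C^1$ data one can often reach this situation by discarding, one at a time, the equations which depend functionally on the others. We ask when the rule produced by such an elimination is still true for differentiable data.

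Here is the smallest significant case. Let $h_1,\dots,h_5$ vanish at $\hat x\in\R^3$. Suppose that their differentials at $\hat x$ are pairwise independent and that, near $\hat x$,
\begin{equation}\label{chain}
dh_1\wedge dh_2\wedge dh_3=dh_2\wedge dh_3\wedge dh_4=dh_3\wedge dh_4\wedge dh_5=0.
\end{equation}
In the $C^1$ setting each of $h_3,h_4,h_5$ is a function of its two predecessors, the common zeros form a curve, and Lagrange's rule holds. We show that, for everywhere differentiable functions, $\hat x$ can be the only common zero, so that every objective is maximal there. If (\ref{chain}) is replaced by $dh_1\wedge dh_2\wedge dh_j=0$ for $j=3,4,5$, a condition which is equivalent to it for $C^1$ functions, then the rule holds. Theorem \ref{main} decides the question for every minimal system of such identities, in every rank.

The study of functional dependence goes back to Knopp and Schmidt \cite{KS} and to Brown \cite{Br}. In optimization it appears through Janin's constant rank condition \cite{Ja}, its relaxations \cite{AHSS}, \cite{ADS}, and its version in Banach spaces \cite{BLR}. These works assume continuous differentiability, under which the systems of identities that we compare are all equivalent (Proposition \ref{smooth}). We know of no earlier work which separates them.

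Our positive results use Sard's theorem in equal dimensions and the topological degree. The main part of the answer is the converse, whose proof uses obstruction theory in cubical complexes.

Section 2 contains the definitions and three classical tools, and Section 3 the statements. The sufficient conditions are proved in Section 4, the counterexamples are built in Section 5, and the classification is deduced in Section 6.

\section{Notation and recall}
Differentiable means Fr\'echet-differentiable. The canonical basis of $\R^q$ is $(e_j)$, and $h_I:=(h_j)_{j\in I}$ when $I\subset\{1,\dots,q\}$.

We fix linear forms $a_1,\dots,a_q$ on $\R^n$, of rank $r$ with $1\leq r<\min(n,q)$, and we set $N:=\bigcap_j{\rm Ker}\,a_j$. A \emph{basis} is a set $B$ of $r$ indices such that the $a_j$, $j\in B$, are independent. A \emph{relation} is a vector $\mu\in\R^q$ such that $\sum_j\mu^ja_j=0$. The relations form a space of dimension $q-r$. A set of $r+1$ indices which contains a basis supports exactly one nonzero relation, up to a factor; we call it the relation of this set.

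A \emph{test} is a family $\D$ of subsets of $\{1,\dots,q\}$, each with $r+1$ elements. It is \emph{complete} when the relations of those of its members which contain a basis span all the relations. It is \emph{minimal} when it is complete and has exactly $q-r$ members. Every complete test contains a minimal one. For each basis $B$, the \emph{bordering test}
\[
\D_B:=\{B\cup\{j\}:j\notin B\}
\]
is minimal.

Let $\hat x$ be a solution of $({\mathcal M})$. We call $g_i$ active when $g_i(\hat x)=0$, and we consider the following assumptions.
\begin{enumerate}
\item[(H1)] $\phi$ and the active $g_i$ are differentiable at $\hat x$, and the other $g_i$ are lower semicontinuous at $\hat x$.
\item[(H2)] Some $w\in N$ satisfies $Dg_i(\hat x).w>0$ for all the active $g_i$.
\item[(H3)] $h$ is differentiable on a neighborhood of $\hat x$, and $Dh_j(\hat x)=a_j$ for all $j$. For every $x$ in this neighborhood and every $I\in\D$, the forms $Dh_j(x)$, $j\in I$, are linearly dependent.
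\end{enumerate}
(H1) and (H2) come from \cite[Theorem 3.2]{Bl}, and (H3) replaces the assumptions made there on $h$. We say that $\D$ is \emph{qualifying} when, for every problem $({\mathcal M})$, these three assumptions imply the existence of $\lambda^i\geq0$ and $\mu^j\in\R$ such that
\begin{equation}\label{kkt}
D\phi(\hat x)+\sum_{g_i\text{ active}}\lambda^iDg_i(\hat x)+\sum_{1\leq j\leq q}\mu^jDh_j(\hat x)=0.
\end{equation}

For the counterexamples we use the following coordinates. Choose a linear surjection $x\mapsto(z,t)$ from $\R^n$ onto $\R^r\times\R$ such that $N=\{z=0\}$. Then $(a_j.x)_j=Az$, where $A:\R^r\to\R^q$ is linear and injective. Suppose that a mapping $h(z,t)$ satisfies (H3) at $\hat x=0$ and vanishes only at $(z,t)=(0,0)$. Then $0$ solves $({\mathcal M})$ with $\phi:=t$ and $p=0$, and (\ref{kkt}) fails, so $\D$ is not qualifying.

The $C^1$ case is elementary, and we record it for comparison.

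\begin{proposition}\label{smooth}
The assumptions (H1)--(H3) imply (\ref{kkt}) for all the problems in which $h$ is $C^1$ if and only if $\D$ is complete.
\end{proposition}
\begin{proof}
Let $h$ be $C^1$. If $I\in\D$ contains a basis, the normalized linear relation between the $Dh_j(x)$, $j\in I$, is continuous in $x$ near $\hat x$. When $\D$ is complete, $q-r$ of these relations stay independent, so $Dh$ has rank $r$ near $\hat x$. By the rank theorem, $h=0$ is locally equivalent to $h_B=0$ for a basis $B$, and \cite[Theorem 3.2]{Bl} applies.

When $\D$ is not complete, some $u\notin{\rm Im}\,A$ is orthogonal to the relations of all the members which contain a basis. Then $h(z,t):=Az+t^2u$ satisfies (H3) and vanishes only at $(0,0)$.
\end{proof}

Our first tool is Sard's theorem in equal dimensions, which needs no continuity of the differential \cite{Va}.

\begin{theorem}\label{sard}
Let $U\subset\R^d$ be open, and let $F:U\to\R^d$ be differentiable with $\det DF=0$ on $U$. Then $F(U)$ is Lebesgue-negligible.
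\end{theorem}

The second one is the continuation principle of Leray and Schauder \cite{LS}.

\begin{theorem}\label{cont}
Let $\Delta\subset\R^r$ be a closed ball, and let $F:\Delta\times[0,\tau]\to\R^r$ be continuous and without zero on $\partial\Delta\times[0,\tau]$. If $F(\cdot,0)$ has nonzero degree at $0$, then $F^{-1}(0)$ contains a compact connected set which meets both $\Delta\times\{0\}$ and $\Delta\times\{\tau\}$.
\end{theorem}

The third one belongs to obstruction theory \cite[Chapter VI]{Hu}. Homology is taken with integer coefficients.

\begin{theorem}\label{ext}
Let $r\geq2$ and let $X$ be an $(r-1)$-connected finite cell complex.
\begin{enumerate}
\item[(a)] A continuous mapping into $X$, defined on a subpolyhedron of a compact polyhedron of dimension at most $r$, extends continuously to this polyhedron.
\item[(b)] Let $W$ be a compact connected oriented triangulated manifold of dimension $r+1$ with boundary. A continuous $f:\partial W\to X$ such that $f_*[\partial W]=0$ in $H_r(X)$ extends continuously to $W$.
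\end{enumerate}
\end{theorem}
In (b) the only obstruction lies in $H^{r+1}(W,\partial W;\pi_r(X))\simeq\pi_r(X)$, and the Hurewicz isomorphism sends it to $f_*[\partial W]$.

\section{The main results}
The answer to our question is the following.

\begin{theorem}\label{main}
Let $\D$ be a minimal test.
\begin{enumerate}
\item[(a)] If $r=1$, then $\D$ is qualifying.
\item[(b)] If $r\geq2$, then $\D$ is qualifying if and only if $\D=\D_B$ for some basis $B$.
\end{enumerate}
\end{theorem}

It follows from two theorems on arbitrary tests. We denote by $K$ the simplicial complex of the subsets of $\{1,\dots,q\}$ which contain no member of $\D$. For $I\in\D$, the boundary $\partial I$ of the simplex $I$ is an $(r-1)$-cycle of $K$.

\begin{theorem}\label{pos}
A test $\D$ is qualifying in each of the following cases.
\begin{enumerate}
\item[(i)] $\D$ contains a bordering test.
\item[(ii)] $r=1$ and $\D$ is complete.
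\item[(iii)] $r\geq2$, and there is $I\in\D$, all of whose subsets with $r$ elements are bases, such that $[\partial I]\neq0$ in $H_{r-1}(K)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{neg}
Let $r\geq2$ and $\D\neq\emptyset$. Suppose that with each $I\in\D$ one can associate indices $j,j'\notin I$, possibly equal, which satisfy the following conditions.
\begin{enumerate}
\item[(i)] If $j\neq j'$, no member of $\D$ contains both $j$ and $j'$.
\item[(ii)] For each $\sigma\subset I$ with $r$ elements, at least one of $\sigma\cup\{j\}$, $\sigma\cup\{j'\}$ is not in $\D$.
\end{enumerate}
Then there is a mapping $h:\R^r\times(-\frac14,\frac14)\to\R^q$ with the following properties.
\begin{enumerate}
\item[(a)] $h$ is everywhere differentiable, and $Dh(0,0).(z,t)=Az$.
\item[(b)] For each $I\in\D$, $\det Dh_I=0$ everywhere.
\item[(c)] $h$ vanishes exactly at $(0,0)$.
\end{enumerate}
In particular $\D$ is not qualifying.
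\end{theorem}

These theorems also settle a natural class of tests which need not be minimal. Suppose that the indices are partitioned into bases $B_1,\dots,B_m$, which we regard as $m$ descriptions of the same constraint. For a graph $G$ on $\{1,\dots,m\}$, let $\D(G)$ consist of the sets of $r+1$ indices contained in $B_k\cup B_l$ for some edge $\{k,l\}$. Then (H3) says that $(h_{B_k},h_{B_l})$ has rank at most $r$ near $\hat x$ for every edge. For $C^1$ data the rule holds as soon as $G$ is connected.

\begin{corollary}\label{graph}
When $r\geq2$, the test $\D(G)$ is qualifying if and only if some vertex of $G$ is adjacent to all the others.
\end{corollary}

\begin{remark}
The identities (\ref{chain}) form a minimal test of rank $2$ which is not a bordering test. The example of the introduction therefore comes from Theorem \ref{neg}, through Section 6.1.
\end{remark}

\begin{remark}
When $r\geq2$, a qualifying test need not contain a bordering test. Suppose that any $r$ of the $a_j$ are independent. Split the indices into $r+1$ classes of at least two elements, and let $\D$ consist of the sets with one element in each class. This test contains no $\D_B$. Sending each index to its class maps $K$ into the boundary of an $r$-simplex, and maps $\partial I$ isomorphically onto it, so Theorem \ref{pos}(iii) applies. We do not have a classification of all the non-minimal tests when $r\geq2$.
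\end{remark}

\section{Proof of Theorem \ref{pos}}
We assume (H1)--(H3) with $\hat x=0$. We are free to multiply the $h_j$ by nonzero constants.

\subsection{First step: reduction to a cylinder}
Fix a complement $Z$ of $N$ with a Euclidean norm, a vector $v\in N\setminus\{0\}$ and a number $\delta>0$. For $\tau>0$ we set
\[
\Delta:=\{z\in Z:\|z\|\leq\delta\tau\},\qquad Q:=\Delta\times[0,\tau],
\]
and we write $h(z,t)$ for $h(z+tv)$. The bottom, the top and the side of $Q$ are $\Delta\times\{0\}$, $\Delta\times\{\tau\}$ and $\partial\Delta\times[0,\tau]$.

For each basis $B$, the mapping $a_B:=(a_j)_{j\in B}$ is an isomorphism from $Z$ onto $\R^r$, and $h_B(z,t)=a_B.z+o(\|z\|+t)$. Hence, when $\tau$ is small enough,
\begin{equation}\label{half}
\|h_B(z,t)-a_B.z\|\leq\tfrac12\|a_B.z\|\quad\text{on the bottom and on the side.}
\end{equation}
By Theorem \ref{sard} we also have
\begin{equation}\label{null}
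h_I(Q)\text{ is negligible in }\R^{r+1}\text{ for each }I\in\D.
\end{equation}
We shall prove that, for every such $\tau$,
\begin{equation}\label{goal}
h\text{ has a zero on the top of }Q.
\end{equation}

This implies the theorem. Letting $\delta$ and $\tau$ tend to $0$, we obtain zeros of $h$ of the form $\tau_k(v+o(1))$ with $\tau_k\downarrow0$. By (H1) and optimality, no $v\in N$ can then satisfy both $D\phi(0).v>0$ and $Dg_i(0).v>0$ for all the active $g_i$. Now let $v\in N$ satisfy $Dg_i(0).v\geq0$ for all the active $g_i$. Applying what precedes to $v+\varepsilon w$, with $w$ from (H2), and letting $\varepsilon\downarrow0$, we get $D\phi(0).v\leq0$. The Farkas-Minkowski theorem gives (\ref{kkt}).

\subsection{Second step: level continua, and case (i)}
Fix a basis $B$. By (\ref{half}), for all small $c\in\R^r$, the mapping $h_B-c$ has no zero on the side and has degree $\pm1$ on the bottom. Theorem \ref{cont} provides a compact connected set $\Gamma_c\subset\{h_B=c\}$ which contains points $(z_c,0)$ and $(z'_c,\tau)$. By (\ref{half}) again, $z_c\to0$ as $c\to0$.

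Let $B\cup\{k\}\in\D$. By (\ref{null}) and Fubini's theorem, for almost every $c$ the interval $h_k(\Gamma_c)$ is negligible, so it is a point. From now on $c$ is restricted to the values for which this holds for every such $k$. Then
\begin{equation}\label{transport}
h_k\text{ is constant on }\Gamma_c,\quad\text{and}\quad h_k(z'_c,\tau)=h_k(z_c,0)\to0\text{ as }c\to0.
\end{equation}
When $\D_B\subset\D$ this applies to all $k\notin B$, and any cluster point of $(z'_c,\tau)$ proves (\ref{goal}).

\subsection{Third step: case (ii)}
Here $\D$ is a graph. Set $V:=\{j:a_j\neq0\}$. We identify $Z$ with $\R$ and $\Delta$ with $[-\rho,\rho]$, and we normalize so that $a_j.z=z$ for $j\in V$. The relation of an edge $\{j,k\}$ with $j\in V$ is $e_j-e_k$ if $k\in V$, and $e_k$ otherwise. So completeness means that the graph induced on $V$ is connected and that every other index has a neighbor in $V$.

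Let $j\in V$. By (\ref{half}), $h_j$ has the sign of $z$ on the bottom and on the side. Let $U_j$ be the connected component of $(\rho,0)$ in $Q\cap\{h_j>0\}$. It is open in $Q$ and path-connected, and it contains $(0,\rho]\times\{0\}$ and $\{\rho\}\times[0,\tau]$. We set
\[
s_j:=\inf\{z:(z,\tau)\in U_j\}.
\]
By continuity $h_j(s_j,\tau)\geq0$, so $s_j>-\rho$. A positive value would contradict the definition of $s_j$, and so $h_j(s_j,\tau)=0$.

We use the second step with $B=\{j\}$ and $c>0$. Then $z_c>0$, whence $\Gamma_c\subset U_j$ and $z'_c\geq s_j$. Let $(z,\tau)\in U_j$, and join it to $(\rho,0)$ by a path in $U_j$. When $c$ is less than the minimum of $h_j$ on this path, $\Gamma_c$ does not meet the path. If we had $z'_c>z$, the four points
\[
(z_c,0),\quad(\rho,0),\quad(z'_c,\tau),\quad(z,\tau)
\]
would lie in this cyclic order on the boundary of the rectangle $Q$. Two compact connected subsets of $Q$ which join alternating pairs of boundary points must meet, so this is impossible. Hence $z'_c<z$, and we have shown that $z'_c\to s_j$ as $c\downarrow0$.

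Let $k$ be a neighbor of $j$. By (\ref{transport}), $h_k(s_j,\tau)=0$. If moreover $k\in V$, the constant value of $h_k$ on $\Gamma_c$ is positive and $(z_c,0)\in U_k$. Thus $\Gamma_c\subset U_k$ and $s_k\leq z'_c$. In the limit $s_k\leq s_j$, and by symmetry $s_k=s_j$. By connectedness the $s_j$, $j\in V$, have a common value $s$, and $h(s,\tau)=0$.

\subsection{Fourth step: case (iii)}
No coefficient of the relation of $I$ vanishes on $I$, so we can assume that $\sum_{i\in I}a_i=0$. The set $\{z\in Z:a_i.z\leq3\text{ for all }i\in I\}$ is then bounded. We choose $L\geq2$ such that $|a_j.z|\leq L/4$ on this set for all $j$.

Suppose that (\ref{goal}) is false. For a small $\varepsilon>0$, choose $c_j^+\in(\varepsilon,2\varepsilon)$ when $j\in I$, and choose the other $c_j^+$ and all the $c_j^-$ in $(L\varepsilon,2L\varepsilon)$. On $Q$ we define
\[
\nu_j:=\max(h_j/c_j^+,\,-h_j/c_j^-),\qquad\nu:=\max_j\nu_j.
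\]
Since $h$ has no zero on the top or on the side, $\nu>2$ there when $\varepsilon$ is small. By (\ref{null}), the $c_j^\pm$ can be chosen so that $\max_{j\in J}|\nu_j-1|>0$ on $Q$ for each $J\in\D$. By compactness there is $\eta\in(0,\frac14)$ such that $\{j:|\nu_j-1|<\eta\}\in K$ at every point of $Q$. Therefore the weights $\max(\nu_j-1+\eta,0)$, divided by their sum, define a continuous mapping
\[
\psi:\{|\nu-1|<\eta\}\to|K|.
\]

Take a smooth $\tilde\nu$ with $|\tilde\nu-\nu|<\eta/2$ on $Q$. Take $\theta$ with $|\theta-1|<\eta/2$ which is a regular value of $\tilde\nu$ and of its restriction to the bottom. Then $Y:=Q\cap\tilde\nu^{-1}(\theta)$ is a compact oriented $r$-manifold on which $\psi$ is defined, so
\begin{equation}\label{bord}
\psi_*[\partial Y]=0\quad\text{in }H_{r-1}(K).
\end{equation}
Moreover $\partial Y$ is the boundary of the region $\{\tilde\nu\leq\theta\}$ of the bottom, and $0$ is interior to this region. Hence $[\partial Y]$ generates $H_{r-1}(Z\setminus\{0\})$.

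Let $(z,0)\in\partial Y$. By (\ref{half}), $z=O(\varepsilon)$, so $h_j(z,0)=a_j.z+o(\varepsilon)$, uniformly. For $i\in I$ we have $h_i(z,0)\leq\frac52\varepsilon$. For small $\varepsilon$ this gives $a_i.z\leq3\varepsilon$, and then $|h_j(z,0)|\leq L\varepsilon/2$ for all $j$. Consequently an index $j$ of positive weight belongs to $I$ and satisfies $h_j(z,0)>\frac34\varepsilon$, hence $a_j.z>0$.

Thus $\psi$ maps $\partial Y$ into $|\partial I|$. Identify $Z$ with its dual, and let $\alpha:|\partial I|\to Z\setminus\{0\}$ be the affine mapping which sends the vertex $i$ to $a_i$. It is a homotopy equivalence. Since $\langle\alpha(\psi(z,0)),z\rangle>0$, the mapping $\alpha\circ\psi$ is homotopic to the inclusion of $\partial Y$ in $Z\setminus\{0\}$. Hence $\psi_*[\partial Y]=\pm[\partial I]$, which contradicts (\ref{bord}). Theorem \ref{pos} is proved.

\begin{remark}
The idea of exploiting a vanishing Jacobian through the smallness of the image, as in (\ref{null}), is that of \cite{KS} and \cite{Br}.
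\end{remark}

\section{Proof of Theorem \ref{neg}}
We build a continuous mapping such that, outside a singular set, each $I\in\D$ has at every point a coordinate frozen at a nonzero value. Then we smooth it. At each scale there is a homological obstruction, which we cancel with finitely many small spheres. These spheres accumulate on the singular set, where they would create zeros. The indices $j$ and $j'$ allow us to push them away from the origin of $\R^q$.

In this section $|\cdot|$ is the maximum norm.

\subsection{First step: tame mappings}
For a finite set $\Lambda\subset\R\setminus\{0\}$ we define
\[
X(\Lambda):=\{y\in\R^q:\text{each }I\in\D\text{ contains an index }i\text{ with }y_i\in\Lambda\}.
\]
A continuous mapping into $\R^q$ is \emph{tame} when it sends each compact subset of its domain into some $X(\Lambda)$. A \emph{box} is a product of $q$ compact intervals, possibly reduced to points, whose endpoints are nonzero.

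Let $P$ be a box whose endpoints are in $\Lambda$. The hyperplanes $y_i=\lambda$, $\lambda\in\Lambda$, cut $P$ into a cubical complex. The \emph{type} of a cell is the set of the coordinates which vary on it. Then $X(\Lambda)\cap P$ is the union of the cells whose type contains no member of $\D$, and so it contains the $r$-skeleton of $P$. Since $P$ is contractible, we obtain two facts.
\begin{enumerate}
\item[(F1)] $X(\Lambda)\cap P$ is $(r-1)$-connected.
\item[(F2)] $H_r(X(\Lambda)\cap P)$ is generated by the boundaries of the $(r+1)$-cells whose type belongs to $\D$.
\end{enumerate}
By (F1) and Theorem \ref{ext}(a), a tame mapping into a box extends tamely, into the same box, from a subpolyhedron to a compact polyhedron of dimension at most $r$.

\subsection{Second step: a tame approximation of $A$}
Take a locally finite rectilinear triangulation of $\R^r\setminus\{0\}$ in which every simplex containing $z$ has diameter at most $|z|^2$. At each vertex $v$, choose a point $S(v)$ with nonzero coordinates such that $|S(v)-Av|\leq|v|^2$. By induction on the dimension, extend $S$ tamely to each simplex, with values in the smallest box which contains the images of its vertices. We obtain a tame mapping $S:\R^r\setminus\{0\}\to\R^q$ such that
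\begin{equation}\label{sheet}
S(z)=Az+O(|z|^2)\quad\text{on bounded sets.}
\end{equation}

\subsection{Third step: the boundary data in a horn}
Choose compact intervals $T_I\subset\R$, $I\in\D$, of length $1$ and at mutual distances greater than $2$. Write $\zeta=(\zeta_1,\zeta')\in\R\times\R^{r-1}$, and set
\[
\ell:=\bigcup_{I\in\D}T_I\times\{0\},\qquad d(\zeta):={\rm dist}(\zeta,\ell),\qquad R_k:=\{d\leq1/k\}\quad(k\geq1).
\]
Let $C$ be a closed cube centered at $0$ whose interior contains $R_1$. On the horn $\{(t^2\zeta,t):\zeta\in C,\ t>0\}$ we use the coordinates $(\zeta,t)$. With $t_k:=2^{-k}$ we define
\[
{\mathcal R}:=\bigcup_{k\geq1}R_k\times[t_{k+1},t_k],\qquad
W_k:=(C\setminus{\rm int}\,R_k)\times[t_{k+1},t_k],
\]
and the floor $F_k:=(C\setminus{\rm int}\,R_k)\times\{t_{k+1}\}$. Since $r\geq2$, the manifold $W_k$ is connected. For $k\geq2$ its boundary consists of the outer wall $\partial C\times[t_{k+1},t_k]$, the inner wall $\partial R_k\times[t_{k+1},t_k]$, the floors $F_k$ and $F_{k-1}$, and the set $(R_{k-1}\setminus{\rm int}\,R_k)\times\{t_k\}$.

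Let $j,j'$ be the indices associated with $I$. On the closed $1$-neighborhood of $T_I$, choose a smooth mapping $\gamma$ with values in the segment $[e_j,e_{j'}]$, equal to $e_j$ on the first third of $T_I$ and to $e_{j'}$ on the last third. Then $\gamma(\zeta_1)$ is defined and nonzero for all $\zeta\in R_1$. Assumption (i) gives the following fact.
\begin{enumerate}
\item[(F3)] If at most $r-1$ coordinates of $y$ are outside $\Lambda$, then $y+s\gamma(\zeta_1)\in X(\Lambda)$ for all $s\in\R$ and $\zeta\in R_1$.
\end{enumerate}
Indeed, on a member of $\D$ the addition changes at most one coordinate, so at most $r$ of its $r+1$ coordinates are outside $\Lambda$.

Set $v_k:=4^{-k}(1,\dots,1)$. We define a continuous mapping $b^0:R_1\to\R^q$ which depends only on $d$. It is $0$ on $\ell$. For $k\geq2$, it equals $v_k$ while $d$ runs through the first half of $[\frac1k,\frac1{k-1}]$, and during the second half it goes from $v_k$ to $v_{k-1}$ by increasing one coordinate at a time. Now we put
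\[
f^0(\zeta,t):=S(t^2\zeta)\ \text{ on the outer walls},\qquad
f^0(\zeta,t):=b^0(\zeta)+t^2\gamma(\zeta_1)\ \text{ on }{\mathcal R}.
\]
By (F3), and since $r-1\geq1$, the mapping $f^0$ is tame outside $\{\zeta\in\ell\}$. It is $O(4^{-k})$ on the boundary of $F_k$. By the first step we extend it tamely to each $F_k$, with the same bound. So there is a constant $M\geq4$ such that, for all $k\geq2$, $f^0$ maps $\partial W_k$ tamely into
\[
P_k:=[-M4^{-k},M4^{-k}]^q.
\]

\subsection{Fourth step: to cancel the obstructions}
Fix $k\geq2$. Choose a finite $\Lambda\subset\R\setminus\{0\}$ which contains $4^{-k}$, $\pm M4^{-k}$ and $\pm2M4^{-k}$, and such that $f^0(\partial W_k)\subset X(\Lambda)$. By (F2),
\begin{equation}\label{obs}
f^0_*[\partial W_k]=[\partial c_1]+\dots+[\partial c_m]\quad\text{in }H_r(X(\Lambda)\cap P_k),
\end{equation}
where the $c_\nu$ are oriented $(r+1)$-cells of $P_k$, possibly repeated, with types $I_\nu\in\D$. Choose disjoint closed cubes $U'_\nu$ in
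\[
\{\zeta'\in\R^{r-1}:\tfrac1k<|\zeta'|<\tfrac12(\tfrac1k+\tfrac1{k-1})\},
\]
and set $U_\nu:=T_{I_\nu}\times U'_\nu$. These sets are disjoint, they lie in $({\rm int}\,R_{k-1})\setminus R_k$, and $b^0=v_k$ on them. We orient $U_\nu\times\{t_k\}$ as a part of $\partial W_k$.

We claim that there is a continuous mapping $\beta_\nu$ from $U_\nu$ into the $r$-skeleton of $P_k$, equal to $v_k$ on $\partial U_\nu$, which represents the class $-[\partial c_\nu]$ and satisfies
\begin{equation}\label{bubble}
\beta_\nu(\zeta)+s\gamma(\zeta_1)\in X(\Lambda)\quad\text{for all }\zeta\in U_\nu,\ s\in\R.
\end{equation}

To build it, choose a vertex $v$ of $c_\nu$ and an edge path from $v$ to $v_k$. Map a closed ball inside $U_\nu$ onto $\partial c_\nu$ with degree $-1$, sending its boundary to $v$ and its interior homeomorphically onto $\partial c_\nu\setminus\{v\}$. Map the rest of $U_\nu$ into the edge path, with $\partial U_\nu$ sent to $v_k$. The center of each $r$-face of $c_\nu$ then has exactly one preimage.

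Since $r\geq2$, a homeomorphism of $U_\nu$ which fixes $\partial U_\nu$ can move these finitely many preimages to arbitrary distinct interior points. Let $j,j'$ be the indices associated with $I_\nu$, and consider a face of type $\sigma$. If $\sigma\cup\{j\}\notin\D$, we place the preimage of its center over the interior of the first third of $T_{I_\nu}$. Otherwise $\sigma\cup\{j'\}\notin\D$ by assumption (ii), and we place it over the interior of the last third.

Finally, in each $r$-face of $c_\nu$, expand a small cube around the center onto the whole face, and project the remainder radially onto the boundary of the face. This mapping is homotopic to the identity and fixes the $(r-1)$-skeleton. Let $\beta_\nu$ be the resulting composition. If the small cubes are small enough, the whole preimage of each open $r$-face lies over the third chosen for it. On this preimage, the coordinates of $\beta_\nu+s\gamma$ which are outside $\Lambda$ belong to a set of $r+1$ indices which is not in $\D$. At the other points $\beta_\nu$ lies in the $(r-1)$-skeleton, and (F3) applies. This proves the claim.

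We do this for every $k\geq2$. Let $b$ be equal to $\beta_\nu$ on each $U_\nu$, and to $b^0$ elsewhere. Then
\begin{equation}\label{flat}
|b|\leq M4^{-k}\ \text{ on }R_{k-1},\qquad\text{hence}\qquad|b(\zeta)|\leq M4^{-1/d(\zeta)}\ \text{ on }R_1\setminus\ell.
\end{equation}
In particular $b$ is continuous. We set $f:=b(\zeta)+t^2\gamma(\zeta_1)$ on ${\mathcal R}$, and $f:=f^0$ on the floors and on the outer walls. These definitions agree where they overlap. By (F3) and (\ref{bubble}), $f$ is tame outside $\{\zeta\in\ell\}$.

On $\partial W_k$, the mappings $f$ and $f^0$ differ only on the sets $U_\nu\times\{t_k\}$ built for this $k$, and both take their values in $X(\Lambda)\cap2P_k$. The contribution of $U_\nu$ to $f_*[\partial W_k]-f^0_*[\partial W_k]$ is the class of the sphere obtained by gluing along $\partial U_\nu$ the two mappings
\[
\beta_\nu+s\gamma\quad\text{and}\quad v_k+s\gamma,\qquad\text{with }s=t_k^2.
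\]
By (\ref{bubble}) and (F3), letting $s$ decrease to $0$ is a homotopy in $X(\Lambda)\cap2P_k$. So this contribution is $-[\partial c_\nu]$. With (\ref{obs}) we obtain
\[
f_*[\partial W_k]=0\quad\text{in }H_r(X(\Lambda)\cap2P_k).
\]
By (F1) and Theorem \ref{ext}(b), $f$ extends to a tame mapping from $W_k$ into $2P_k$.

\subsection{Fifth step: the properties of $f$}
The mapping $f$ is now defined on the horn for $0<t\leq\frac14$. We return to the variables $(z,t)$. At the points outside the horn with $t\geq0$ and $z\neq0$, we set $f(z,t):=S(z)$. We also set $f(0,0):=0$ and $f(z,-t):=f(z,t)$. This defines $f$ on $\Omega:=\R^r\times(-\frac14,\frac14)$. The singular set
\[
\Sigma:=\{(t^2\zeta,t):\zeta\in\ell,\ |t|<\tfrac14\}
\]
is closed in $\Omega$. A compact subset of $\Omega\setminus\Sigma$ meets only finitely many of the pieces used above, so $f$ is tame on $\Omega\setminus\Sigma$.

In the horn both $f$ and $Az$ are $O(t^2)$, by (\ref{flat}) and the inclusion $f(W_k)\subset2P_k$. Together with (\ref{sheet}) this gives
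\begin{equation}\label{origin}
f(z,t)=Az+O(|z|^2+t^2)\quad\text{near }(0,0).
\end{equation}

Near a point of $\Sigma\setminus\{0\}$ we have
\[
f(z,t)=t^2\gamma(z_1/t^2)+b(z/t^2).
\]
The first term is smooth, is nonzero, and depends on two variables only. By (\ref{flat}), the second term vanishes on $\Sigma\setminus\{0\}$ and has a zero differential there. Hence
\begin{equation}\label{sing}
\text{on }\Sigma\setminus\{0\},\quad f\text{ is differentiable},\quad f\neq0,\quad{\rm rank}\,Df\leq2\leq r.
\end{equation}

\subsection{Sixth step: to smooth $f$}
Take a locally finite cover of $\Omega':=\Omega\setminus\Sigma$ by compact sets $K_\alpha$, with $f(K_\alpha)\subset X(\Lambda_\alpha)$. For each index $i$ we set
\[
E_i:=\bigcup_\alpha\big(K_\alpha\cap f_i^{-1}(\Lambda_\alpha)\big).
\]
This set is closed in $\Omega'$, and the restriction of $f_i$ to it is locally constant and nonzero. Moreover
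\begin{equation}\label{cover}
\bigcup_{i\in I}E_i=\Omega'\quad\text{for each }I\in\D.
\end{equation}

Fix $i$. Each $x\in\Omega'$ has an open neighborhood $V_x\subset\Omega'$ such that $f_i=f_i(x)$ on $V_x\cap E_i$, a set which may be empty, and such that $|f_i(y)-f_i(x)|\leq{\rm dist}(y,\Sigma)^2$ for $y\in V_x$. Let $(\chi_\kappa)$ be a smooth locally finite partition of unity on $\Omega'$ with ${\rm supp}\,\chi_\kappa\subset V_{x_\kappa}$. We define
\[
h_i:=\sum_\kappa f_i(x_\kappa)\chi_\kappa\ \text{ on }\Omega',\qquad h_i:=f_i\ \text{ on }\Sigma.
\]
Then $h$ is $C^\infty$ on $\Omega'$, and $|h-f|\leq{\rm dist}(\cdot,\Sigma)^2$. So at each point of $\Sigma$, the mapping $h$ is differentiable, with the same value and the same differential as $f$. By (\ref{origin}) and (\ref{sing}), this proves (a), and it proves (b) and (c) on $\Sigma$.

Let $y\in E_i$. Near $y$, only the $\chi_\kappa$ whose support contains $y$ contribute to $h_i$, and for these we have $f_i(x_\kappa)=f_i(y)$. Thus $h_i$ is a nonzero constant near $y$. With (\ref{cover}), and since $\D\neq\emptyset$, this gives (b) and (c) on $\Omega'$. Theorem \ref{neg} is proved.

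\begin{remark}
Several ingredients are borrowed. The sets $X(\Lambda)$ are polyhedral products in the sense of \cite{BBCG}. Shrinking bouquets of spheres were studied by Barratt and Milnor \cite{BM}. Building a mapping of low rank from low-dimensional pieces which become flat on a singular set is the method of Kaufman \cite{Ka}.
\end{remark}

\section{Proofs of Theorem \ref{main} and of Corollary \ref{graph}}
\subsection{Proof of Theorem \ref{main}}
Theorem \ref{pos} gives (a) and the sufficiency in (b). Let $r\geq2$, and let $\D$ be a minimal test which is not a bordering test. Then $q-r\geq2$, since for $q=r+1$ the only minimal test borders every basis. We fix $I\in\D$ and we find indices $j,j'$ as in Theorem \ref{neg}.

Suppose first that, for some $j\notin I$, the only member of $\D$ contained in $I\cup\{j\}$ is $I$. Then we take $j':=j$.

Otherwise, for each of the $q-r-1$ indices $j\notin I$, there is $i(j)\in I$ such that
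\[
I_j:=(I\setminus\{i(j)\})\cup\{j\}\in\D.
\]
The sets $I$ and $I_j$ are $q-r$ distinct members, so they exhaust $\D$.

Assume that $i(j)$ has the same value $i$ for all $j$. Then $\D$ consists of all the sets $B\cup\{k\}$, $k\notin B$, where $B:=I\setminus\{i\}$. As $\D$ is not a bordering test, $B$ is not a basis, so it supports a nonzero relation. Every member which contains a basis then has this same relation. Since $q-r\geq2$, this contradicts completeness.

Hence $i(j)\neq i(j')$ for some $j,j'\notin I$. No member contains both $j$ and $j'$. For $\sigma\subset I$, the condition $\sigma\cup\{j\}\in\D$ forces $\sigma=I\setminus\{i(j)\}$, and the condition $\sigma\cup\{j'\}\in\D$ forces $\sigma=I\setminus\{i(j')\}$. They cannot hold together. So Theorem \ref{neg} applies, and $\D$ is not qualifying.

\subsection{Proof of Corollary \ref{graph}}
If the vertex $k$ is adjacent to all the others, then $\D(G)$ contains $\D_{B_k}$, and Theorem \ref{pos}(i) applies.

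Suppose that there is no such vertex. If $G$ has no edge, $\D(G)$ is not complete and we use Proposition \ref{smooth}. Otherwise let $I\in\D(G)$, with $I\subset B_k\cup B_l$ for an edge $\{k,l\}$. Since $r+1<2r$, we can assume, after exchanging $k$ and $l$ if necessary, that $B_l\not\subset I$. Then every $\sigma\subset I$ with $r$ elements meets $B_k$. Choose a vertex $k'\neq k$ which is not adjacent to $k$, and take $j=j'\in B_{k'}$. We have $j\notin I$. The set $\sigma\cup\{j\}$ meets both $B_k$ and $B_{k'}$, so it is not in $\D(G)$. By Theorem \ref{neg}, $\D(G)$ is not qualifying.

\begin{thebibliography}{99}
\bibitem{ADS} R. Andreani, M. da Rosa and L. D. Secchin, \emph{A new constant-rank-type condition related to MFCQ and local error bounds}, preprint, Optimization Online, 2025.
\bibitem{AHSS} R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva, \emph{Two new weak constraint qualifications and applications}, SIAM J. Optim. 22 (2012), 1109--1135.
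\bibitem{BBCG} A. Bahri, M. Bendersky, F. R. Cohen and S. Gitler, \emph{The polyhedral product functor: a method of decomposition for moment-angle complexes, arrangements and related spaces}, Adv. Math. 225 (2010), 1634--1668.
\bibitem{BM} M. G. Barratt and J. Milnor, \emph{An example of anomalous singular homology}, Proc. Amer. Math. Soc. 13 (1962), 293--297.
\bibitem{BLR} E. M. Bednarczuk, K. W. Le\'sniewski and K. E. Rutkowski, \emph{On tangent cone to systems of inequalities and equations in Banach spaces under relaxed constant rank condition}, arXiv:1905.05581.
\bibitem{Bl} J. Blot, \emph{On the multiplier rules}, Optimization 65 (2016), 947--955; arXiv:1409.2087.
\bibitem{Br} A. B. Brown, \emph{Functional dependence}, Trans. Amer. Math. Soc. 38 (1935), 379--394.
\bibitem{Fe} L. A. Fern\'andez, \emph{On the limits of the Lagrange multiplier rule}, SIAM Rev. 39 (1997), 292--297.
\bibitem{Ha} H. Halkin, \emph{Implicit functions and optimization problems without continuous differentiability of the data}, SIAM J. Control 12 (1974), 229--236.
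\bibitem{Hu} S.-T. Hu, \emph{Homotopy Theory}, Academic Press, New York, 1959.
\bibitem{Ja} R. Janin, \emph{Directional derivative of the marginal function in nonlinear programming}, Math. Programming Stud. 21 (1984), 110--126.
\bibitem{Ka} R. Kaufman, \emph{A singular map of a cube onto a square}, J. Differential Geom. 14 (1979), 593--594.
\bibitem{KS} K. Knopp and R. Schmidt, \emph{Funktionaldeterminanten und Abh\"angigkeit von Funktionen}, Math. Z. 25 (1926), 373--381.
\bibitem{LS} J. Leray and J. Schauder, \emph{Topologie et \'equations fonctionnelles}, Ann. Sci. \'Ecole Norm. Sup. 51 (1934), 45--78.
\bibitem{Va} D. E. Varberg, \emph{On differentiable transformations in $R^n$}, Amer. Math. Monthly 73 (1966), no. 4, part II, 111--114.
\bibitem{Yi} H. Yilmaz, \emph{A generalization of multiplier rules for infinite-dimensional optimization problems}, arXiv:2001.07480.
\end{thebibliography}
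\end{document}
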